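# A TWO-PARAMETER PROOF THAT COSINE SELECTION CAN MISS THE FULL-GROUP GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rollout filtering replaces the gradient of a response group by the gradient of a subset. Anonymous (2027) proved that the subset with the best cosine can have arbitrarily larger reconstruction error than the optimal subset, even when the cosine maximizer is unique and the score gradients are bounded. Their proof uses fourteen parameters and factors a rank-thirteen orthogonal projector. We prove the full theorem with sixteen explicit vectors in the plane. For binary rewards, the weights in a size-eight subset gradient are proportional to single decimal digits. We choose the vectors so that one coordinate of the gradient writes these digits out, and uniqueness of the cosine maximizer follows from uniqueness of decimal notation. The rest of the proof consists of four averages. Two parameters are the fewest possible.

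## 1 INTRODUCTION

Group Relative Policy Optimization (GRPO) updates a policy from several responses to one prompt, weighted by their standardized rewards (Shao et al., 2024). Filtering methods keep only some of the responses and may recompute the weights among those kept (Xu et al., 2026). A natural rule keeps the subset whose gradient has the largest cosine with the full-group gradient.

Theorem 1 of Anonymous (2027), which we call the source paper, shows that this rule has no constant approximation factor for gradient reconstruction. It is easy to make one subset perfectly aligned and three times too long. The difficulty is to ensure that none of the other 12,869 subsets is perfectly aligned, although the weights change from subset to subset and some subset must come arbitrarily close to the reference.

We ask: *can one explicit coordinate rule out all competing subsets at once?* It can, because the recomputed weights are small integers up to a common factor.

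We make three contributions:

- **We prove the whole theorem by decimal arithmetic.** The proof covers every positive stabilizer and uses no projector, factorization, or kernel computation (Appendix A.1).
- **We reach the smallest dimension.** Two parameters replace fourteen, and one is impossible.
- **We recover the exact error ratio by continuity.** After rescaling one coordinate, the ratio is exactly $64/t^2$ for every positive stabilizer.

## 2 RELATED WORK

**The directional obstruction.** The only earlier proof we know is in Appendix D.2 of the source paper. We keep its outline: a softmax policy, two reward-balanced blocks with gradients $3e_1$ and $-e_1$, a perturbation that moves the other nonzero gradients off the axis, and a witness taking half of each block. Our contribution is the perturbation and the argument for it (Table 1). We use no result of that paper, and we do not treat its separate minimax and calibration theorems.

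**Binary-reward gradients.** Centered advantages cancel any component shared by all scores; see Chang et al. (2026, Section 2.3). Bay and Yearick (2026, Theorem 1) write the binary-reward GRPO gradient as a contrast between successes and failures. Equation (4) below is a form of these known identities, and we derive it directly.

**Positional encodings.** Packing several bounded integer equations into the digits of one number is a classical device, used in Karp's (1972) reduction from exact cover to knapsack. We apply it to advantage weights.

Table 1: **Steps in the two proofs.**

| Step | Source paper | This paper |
|---|---|---|
| Perturbation | Build a $16\times16$ projector, find its rank and diagonal, and factor it | List eight decimals |
| Policy realization | Verify that the scores sum to zero | Not needed, since the mean cancels |
| Unique maximizer | Compute the factor's kernel and classify supports in it | Compare digits |
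| Witness error | Evaluate the projector's quadratic form | Add four decimals |
| Parameters | 14 | 2 |

## 3 PRELIMINARY STUDY: EIGHT VECTORS THAT CANCEL ONLY TOGETHER

How can a perturbation detect that a block has been split? Let $u_1,\dots,u_7$ be the standard basis of $\mathbb R^7$, and put $u_8=-(u_1+\dots+u_7)$. Then $\sum_i d_iu_i=0$ exactly when $d_1=\dots=d_8$. If retained responses have positive weights and discarded ones have weight zero, cancellation forces a subset to keep all eight vectors or none.

When the weights are digits, the numbers $0.1,\,0.01,\,\dots,\,0.0000001$ do the job of the seven basis vectors. We therefore need only one coordinate for the perturbation.

## 4 METHOD

### 4.1 REFERENCE AND SUBSET GRADIENTS

We use the source paper's definitions, with recomputed advantages. Let $F=\{1,\dots,16\}$ index one-token responses with rewards $q_i\in\{0,1\}$ and score gradients $z_i=\nabla_\theta\log\pi_\theta(i)|_{\theta=\theta_0}$. For nonempty $U\subseteq F$, let $\mu_U$ and $\sigma_U$ be the mean and population standard deviation of the rewards in $U$. Given a stabilizer $\varepsilon_a>0$, set

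$$
g_U=\frac1{|U|}\sum_{i\in U}\frac{q_i-\mu_U}{\sigma_U+\varepsilon_a}\,z_i,
\qquad
R(U)=\frac{\|g_U-g_F\|^2}{\|g_F\|^2}.
\tag{1}
$$

Call $U$ *balanced* if $\mu_U=1/2$. A *cosine maximizer* maximizes $g_S^{\mathsf T}g_F/(\|g_S\|\|g_F\|)$ over size-eight subsets $S$ with $g_S\ne0$. The subset $S_\star$ minimizes $R$ over all size-eight subsets.

### 4.2 A PLANAR RESPONSE GROUP

Fix $0<t\le1$. Give odd-numbered responses reward one and even-numbered responses reward zero. Split $F$ into the balanced blocks $D=\{1,\dots,8\}$ and $C=\{9,\dots,16\}$. Put

$$
y_i=10^{-i}\quad(1\le i\le7),\qquad y_8=-0.1111111,
\qquad
v_i=\begin{cases}(-1,\;t\,y_i),& i\in D,\\ (3,\;0),& i\in C,\end{cases}
\tag{2}
$$

so that $y_1+\dots+y_8=0$. The policy has parameter $\theta\in\mathbb R^2$ and is evaluated at $\theta_0=0$:

$$
\pi_\theta(i)=\frac{\exp(\theta^{\mathsf T}\phi_i)}{\sum_{j=1}^{16}\exp(\theta^{\mathsf T}\phi_j)},
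\qquad
\phi_i=(1+2\varepsilon_a)(2q_i-1)\,v_i .
\tag{3}
$$

### 4.3 THE OBSTRUCTION AND ITS CONSEQUENCES

The following is Theorem 1 of the source paper, with the dimension and score bound made explicit.

**Theorem 1** (Cosine selection has no approximation factor). *Let $\varepsilon_a>0$ and $0<t\le1$. With positive probability, a two-parameter, one-token linear-softmax policy generates a group of $n=16$ responses with balanced binary rewards such that, for subset size $k=8$:*

1. *$g_F=e_1$, and $\|z_i\|\le6(1+2\varepsilon_a)$ for all $i$;*
2. *there is exactly one cosine maximizer $C$, and $R(C)=4$;*
3. *$0<R(S_\star)\le t^2/16$.*

*Consequently $R(C)/R(S_\star)\ge64/t^2$, which is unbounded as $t\downarrow0$.*

**Proof sketch.** A balanced subset has gradient equal to the average of its $v_i$. This gives $g_F$, both block gradients, and an accurate witness. The second coordinate of any size-eight gradient is a positive multiple of the difference of two seven-digit decimals. For a nonzero gradient, these agree only when the subset is a block. Appendix A.1 gives the complete proof.

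Two further statements are proved in Appendix A.2. Neither is needed for Theorem 1.

**Proposition 2** (Minimal dimension). *No one-parameter policy satisfies conclusions 2 and 3.*

**Proposition 3** (Exact ratio). *For every $\varepsilon_a>0$ and $0<t\le1$, Theorem 1 holds with $R(S_\star)=t^2/16$, after replacing the score bound by another constant depending only on $\varepsilon_a$.*

The source paper's Proposition 2 obtains this equality for its own construction when $\varepsilon_a\le1/16$. It also identifies the minimizing subsets, which Proposition 3 does not.

## 5 CONCLUSION

The failure of cosine selection already occurs in the plane, and it can be verified by comparing digits. Like the original theorem, the result concerns exact maximization on a realized group. The decimal construction has a very small gap between its two best cosines. Appendix A.3 gives a version of the same proof that avoids small decimals.

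### AI USE STATEMENT

An AI model produced the construction and the text. No step of the proofs relies on computer calculation.

# Appendix

## A PROOFS

### A.1 PROOF OF THE DIRECTIONAL OBSTRUCTION

*Proof of Theorem 1.* Use the construction in Equations (2) and (3).

**Scores and gradients.** The policy $\pi_0$ is uniform, so sixteen independent draws produce the group $(1,\dots,16)$ with probability $16^{-16}>0$. The scores are $z_i=\phi_i-\bar\phi$, where $\bar\phi$ is the mean of the $\phi_i$. Since $\|v_i\|\le3$, we have $\|z_i\|\le6(1+2\varepsilon_a)$.

In Equation (1), $\bar\phi$ cancels because $\sum_{i\in U}(q_i-\mu_U)=0$. Also $(q_i-\mu_U)(2q_i-1)=|q_i-\mu_U|$. Hence

$$
g_U=\frac{1+2\varepsilon_a}{|U|\,(\sigma_U+\varepsilon_a)}\sum_{i\in U}|q_i-\mu_U|\,v_i .
\tag{4}
$$

**Four averages.** If $U$ is balanced, then $\sigma_U=|q_i-\mu_U|=1/2$, so $g_U$ is the plain average of the $v_i$ over $U$. Applying this to $F$, $C$, $D$, and $S_0=\{1,2,3,4,9,10,11,12\}$ gives

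$$
g_F=(1,0),\qquad g_C=(3,0),\qquad g_D=(-1,0),\qquad g_{S_0}=\Bigl(1,\ \frac{0.1111\,t}{8}\Bigr).
$$

Thus $R(C)=4$ and $R(S_\star)\le R(S_0)\le t^2/16$.

**Comparing digits.** Suppose $|S|=8$ and $g_S$ is a nonzero multiple of $e_1$. Then $S$ contains both rewards, since otherwise $g_S=0$. Put $d_i=8|q_i-\mu_S|$ for $i\in S$ and $d_i=0$ for $i\notin S$. Because $8\mu_S\in\{1,\dots,7\}$, each $d_i$ is a decimal digit, and it is nonzero exactly when $i\in S$. By Equation (4), the vanishing of the second coordinate of $g_S$ means $\sum_{i=1}^8d_iy_i=0$. In decimal notation, this reads

$$
0.d_1d_2d_3d_4d_5d_6d_7\;=\;0.d_8d_8d_8d_8d_8d_8d_8 .
$$

Therefore $d_1=\dots=d_8$. So $S$ contains all of $D$ or none of it, that is, $S=D$ or $S=C$.

Since $g_C=3e_1$ and $g_D=-e_1$, the block $C$ is the only size-eight subset with cosine one, and no size-eight subset has gradient $e_1$. Hence $C$ is the unique cosine maximizer and $R(S_\star)>0$. □

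### A.2 DIMENSION AND EXACT ERROR

*Proof of Proposition 2.* In one dimension, $R(S_\star)<1$ makes $g_{S_\star}$ a positive multiple of $g_F$. Then $S_\star$ has cosine one, so a unique cosine maximizer must equal $S_\star$. This contradicts $R(C)=4$. □

*Proof of Proposition 3.* Replace $t$ in Equation (2) by $\tau\ge0$. By Equation (4), $g_S=(X_S,\tau Y_S)$, where $X_S$ and $Y_S$ do not depend on $\tau$. The function

$$
\rho(\tau)=\min_{|S|=8}\bigl[(X_S-1)^2+\tau^2Y_S^2\bigr]
$$

is continuous, and $S_0$ gives $\rho(0)=0$. By Appendix A.1, a subset with $Y_S=0$ has zero gradient or is a block, so its error is $1$ or $4$.

Let $T$ be the largest value of $1/|Y_S|$ over subsets with $Y_S\ne0$. It depends only on $\varepsilon_a$, and $\rho(T)\ge1$. By continuity, some $\tau\in(0,T)$ has $\rho(\tau)=t^2/16$. The values of $g_F,g_C,g_D$ and the digit argument hold for every $\tau>0$. Finally, $\|z_i\|\le2(1+2\varepsilon_a)\max\{3,1+T\}$. □

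### A.3 SCORE BOUNDS AND A VERSION WITHOUT DECIMALS

**The explicit score bound.** The source paper's appendix records $\|z_i\|\le(1+2\varepsilon_a)\sqrt{9+13t^2/16}$. The group in Section 4.2 meets this bound too. Both blocks are balanced, so $\bar\phi=(1+2\varepsilon_a)(0,t\eta)$ for some $\eta$ with $|\eta|\le\frac1{16}\sum_i|y_i|<\frac1{72}$. Since $|y_i|<\frac19$ and $\frac19+\frac1{72}=\frac18$,

$$
\|z_i\|\le(1+2\varepsilon_a)\sqrt{9+t^2/64}.
$$

**Eight dimensions.** Replace each $y_i$ in Equation (2) by the vector $u_i$ of Section 3, and pad $(3,0)$ with zeros. We still have $\|v_i\|\le3$, the gradients of $F$, $C$, and $D$ are unchanged, and $R(S_0)=4(t/8)^2=t^2/16$. The last seven coordinates of $g_S$ are a positive multiple of $(d_1-d_8,\dots,d_7-d_8)$, so they again vanish only when $d_1=\dots=d_8$. The proof in Appendix A.1 then gives conclusions 1–3 with eight parameters.
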